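\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}

\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPr}{\mathcal{P}_{\infty}^{**}}
\newcommand{\wcl}[1]{\overline{#1}^{\,w^{**}}}

\title{Relaxation in infinite convex programming:\\ a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Correa, Hantoute and L\'opez
that, under Slater and continuity conditions, an infinite convex program has the
same value as its reinforced biconjugate relaxation. The method is to average
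points chosen so that each constraint is nearly satisfied by all of them but at
most one. No multipliers, infinite sums or biconjugate calculus rules are
needed. The proof applies unchanged to any normed space and any set of
constraints, countable or not.
\end{abstract}

\noindent\textbf{Keywords:} Infinite convex optimization, biconjugate
relaxation, Slater condition, Mazur's theorem.

\smallskip
\noindent\textbf{MSC Classification:} 90C25, 90C34, 46N10.

\section{Introduction}

A convex problem posed in a nonreflexive space is often relaxed by moving to the
bidual and replacing the data by their biconjugates (see \cite{ET} for
background on relaxation). The relaxed problem has more feasible points, so one
has to decide whether the optimal value has dropped.

Let $X$ be a real normed space and $T$ a nonempty index set that does not
contain the symbols $0$ and $\infty$. For proper convex functions
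$f_t:X\to\R\cup\{+\infty\}$, $t\in T\cup\{0\}$, not necessarily lower
semicontinuous, consider
\[
(\cP)\ \left\{
\begin{array}{l}
\inf\ f_0(x)\\
\text{s.t. } f_t(x)\le 0,\ t\in T,\\
\phantom{\text{s.t. }} x\in X,
\end{array}\right.
\qquad\qquad
(\cPr)\ \left\{
\begin{array}{l}
\inf\ f_0^{**}(z)\\
\text{s.t. } f_t^{**}(z)\le 0,\ t\in T,\\
\phantom{\text{s.t. }} f_\infty^{**}(z)\le 0,\\
\phantom{\text{s.t. }} z\in\wcl{\dom f^{**}}.
\end{array}\right.
\]
Here the closure is the weak* closure in $X^{**}$, and
\begin{equation}\label{finf}
f:=\sup_{t\in T}f_t,\qquad
f_\infty:=\inf_{F\subset T\text{ finite}}\ \sup_{t\in T\setminus F}f_t .
\end{equation}
Thus $f_\infty=\limsup_{k\to\infty}f_k$ when $T=\{1,2,\dots\}$, and
$f_\infty\equiv-\infty$ when $T$ is finite. We write $v(\cdot)$ for optimal
values.

The relaxation $(\cPr)$ is due to Correa, Hantoute and L\'opez \cite{CHL}, who
showed that a gap can occur if its last two constraints are omitted. Their main
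result \cite[Theorem~6]{CHL} concerns a Banach space $X$ and a countable set
$T$. It states that
\begin{equation}\label{goal}
v(\cPr)=v(\cP)
\end{equation}
if the Slater condition holds and $f$ is continuous at a point of $\dom f_0$.

Their proof, the only one we know of, starts from the strong duality theorem of
Hantoute, Kruger and L\'opez \cite[Theorem~3.1]{HKL}. That theorem comes from a
minimax argument in $(\ell_\infty)^*$ and a decomposition of this space, and it
provides a Lagrangian containing an infinite series and a multiple of
$f_\infty$. The biconjugate of the Lagrangian is then split by means of the
rules for finite sums and maxima (see \cite{BW,FS,Za}) and a further rule for
series \cite[Lemma~5]{CHL}.

Our aim is to prove \eqref{goal} without any of these results, by turning a
feasible point of $(\cPr)$ directly into feasible points of $(\cP)$. The
constraint on $f_\infty$ lets us find points of $X$ that nearly satisfy all but
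finitely many constraints, and the constraints on the $f_t$ let us keep the
exceptions out of any given finite set. We pick many such points with disjoint
sets of exceptions. Their average nearly satisfies every constraint, and a small
step towards a Slater point makes it feasible.

The devices being combined are classical. Passing from weak to norm
approximation in a product space is Day's convexity argument \cite{Day}. The
choice of disjoint exceptional sets is a gliding hump construction. The step
towards a Slater point is the one behind Robinson's error bound \cite{Rob}.

Section~\ref{s2} recalls the textbook facts that we use. Section~\ref{s3} proves
\eqref{goal} and draws two consequences. Section~\ref{s4} contains an example on
the role of the last constraint of $(\cPr)$, and Section~\ref{s5} sums up.

\section{Notation and preliminary results}\label{s2}

We regard $X$ as a subspace of $X^{**}$. The topology
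$w^{**}:=\sigma(X^{**},X^*)$ induces the weak topology on $X$, and $\wcl{A}$ is
the $w^{**}$-closure of $A$ in $X^{**}$. The closed unit ball of $X$ is $B_X$.
The distance from $x$ to a nonempty set $C\subset X$ is $d(x,C)$; it is a convex
function of $x$ when $C$ is convex. The indicator $\mathrm{I}_A$ equals $0$ on
$A$ and $+\infty$ elsewhere.

For $g:X\to[-\infty,+\infty]$ we put $[g<\alpha]:=\{x\in X:g(x)<\alpha\}$,
$\dom g:=[g<+\infty]$, and
\[
g^*(x^*):=\sup_{x\in X}\{\langle x^*,x\rangle-g(x)\},\qquad
g^{**}(z):=\sup_{x^*\in X^*}\{\langle z,x^*\rangle-g^*(x^*)\}\quad(z\in X^{**}).
\]
Clearly $g^{**}\le g$ on $X$. We call $g$ convex if its epigraph is convex. As
in \cite{CHL}, continuity at a point includes finiteness there. A proper convex
function that is bounded above near a point is continuous at that point. It then
has a subgradient there, so its biconjugate never takes the value $-\infty$.

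We use three standard theorems.
\begin{itemize}
\item \emph{Mazur} \cite[Section~2.5]{Meg}. A convex subset of a normed space
has the same weak and norm closures.
\item \emph{Goldstine} \cite[Section~2.6]{Meg}. Every $z\in X^{**}$ lies in the
$w^{**}$-closure of $\|z\|B_X$.
\item \emph{Fenchel--Moreau} (\cite[Theorems~4 and~5]{Roc}, for the pairing of
$X^{**}$ with $X^*$). Let $g:X\to[-\infty,+\infty]$ be convex, and let
$\bar g(z):=\sup_V\inf_{V\cap X}g$, where $V$ runs over the
$w^{**}$-neighborhoods of $z\in X^{**}$. Then either $g^{**}=\bar g$, or
$g^{**}\equiv-\infty$ and $\bar g=-\infty$ on $\wcl{\dom g}$.
\end{itemize}
In both cases of the last theorem, $g^{**}=\bar g$ on $\wcl{\dom g}$. Outside
this set $\bar g=+\infty$. Hence, for convex $g$ and $\alpha\in\R$,
\begin{align}
g^{**}\not\equiv-\infty
&\quad\Longrightarrow\quad \dom g^{**}\subset\wcl{\dom g},\label{dom}\\
z\in\wcl{\dom g}\ \text{ and }\ g^{**}(z)<\alpha
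&\quad\Longrightarrow\quad z\in\wcl{[g<\alpha]}.\label{level}
\end{align}

The function $f_\infty$ in \eqref{finf} is convex, being the infimum of a
downward directed family of convex functions. It satisfies $f_\infty\le f$, and
it may take the value $-\infty$.

\section{Relaxation by averaging}\label{s3}

This section contains the proof of \eqref{goal}. We begin with the qualification
condition and the easy inequality.

\begin{defi}
Problem $(\cP)$ satisfies the \emph{Slater condition} if $f(x_0)<0$ for some
$x_0\in\dom f_0$.
\end{defi}

\begin{lem}\label{weak}
Every feasible point of $(\cP)$ is feasible for $(\cPr)$, and
$v(\cPr)\le v(\cP)$.
\end{lem}

\begin{proof}
If $f(x)\le0$, then $f_t^{**}(x)\le f_t(x)\le0$ for all $t\in T\cup\{\infty\}$,
and $f^{**}(x)\le0$. Moreover, $f_0^{**}(x)\le f_0(x)$.
\end{proof}

The reverse inequality rests on the following fact about convex sets.

\begin{lem}\label{avg}
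Let $A$ and $C_t$, $t\in T\cup\{\infty\}$, be convex subsets of $X$ whose
$w^{**}$-closures have a common point $z$. Assume that the sets $C_t$, $t\in T$,
have a common point $\hat x$, and that each point of $C_\infty$ lies in $C_t$
for all but finitely many $t\in T$. Then, for every $\varepsilon>0$, there is
$x\in A$ such that
\[
d(x,C_t)<\varepsilon\quad\text{for all }t\in T.
\]
\end{lem}

\begin{proof}
Put $R:=\|z\|+\varepsilon$ and, for $x\in X$,
\[
E(x):=\{t\in T: d(x,C_t)\ge\varepsilon/2\}.
\]
We claim that \emph{for every finite $F\subset T$ there is $a\in A\cap RB_X$
such that $E(a)$ is finite and disjoint from $F$.}

List the sets $\|z\|B_X$, $C_\infty$ and $C_t$, $t\in F$, as $D_1,\dots,D_m$,
and consider the convex set
\[
S:=\{(a-y_1,\dots,a-y_m): a\in A,\ y_i\in D_i\}\subset X^m .
\]
By the hypothesis and Goldstine's theorem, we can let $a,y_1,\dots,y_m$ all tend
to $z$ in the topology $w^{**}$. So the origin lies in the weak closure of $S$
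and, by Mazur's theorem, in its norm closure. Hence some $a\in A$ satisfies
$d(a,D_i)<\varepsilon/2$ for every $i$. For $D_i=\|z\|B_X$ this gives
$\|a\|\le R$. For $D_i=C_\infty$ it shows that $E(a)$ is finite. For the
remaining sets it gives $E(a)\cap F=\emptyset$. The claim is proved.

Apply the claim repeatedly, with $F=E(a_1)\cup\dots\cup E(a_{j-1})$ at step $j$.
This gives $a_1,a_2,\ldots\in A\cap RB_X$ such that the sets $E(a_j)$ are
pairwise disjoint. Let $x:=(a_1+\dots+a_N)/N\in A$. For each $t\in T$, we have
$d(a_j,C_t)<\varepsilon/2$ for all $j$ with at most one exception, and always
$d(a_j,C_t)\le\|a_j-\hat x\|\le R+\|\hat x\|$. By convexity,
\[
d(x,C_t)\le\frac{\varepsilon}{2}+\frac{R+\|\hat x\|}{N}
\quad\text{for all }t\in T,
\]
and it suffices to take $N$ large.
\end{proof}

We now prove the main theorem. For a Banach space $X$ and a countable set $T$,
it is \cite[Theorem~6]{CHL}.

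\begin{theo}\label{main}
If $(\cP)$ satisfies the Slater condition and $f$ is continuous at a point of
$\dom f_0$, then
\[
v(\cPr)=v(\cP).
\]
\end{theo}

\begin{proof}
Take $x_0,\bar x\in\dom f_0$ and $M,\rho>0$ such that $f(x_0)<0$ and $f\le M$ on
$\bar x+\rho B_X$. For $s\in(0,1)$, the point $\hat x:=(1-s)x_0+s\bar x$ lies in
$\dom f_0$, and $f\le(1-s)f(x_0)+sM$ on $\hat x+s\rho B_X$. Fixing a small $s$,
we obtain $\delta>0$ such that
\begin{equation}\label{ball}
f\le-\delta\quad\text{on }\hat x+\delta B_X .
\end{equation}

Let $z$ be feasible for $(\cPr)$, and let $\alpha\in\R$ satisfy
$f_0^{**}(z)<\alpha$. By Lemma~\ref{weak}, it is enough to show that
$v(\cP)\le\alpha$. We may assume that $z\in\wcl{\dom f_0}$. Indeed, this follows
from \eqref{dom} unless $f_0^{**}\equiv-\infty$, and in that case we can replace
$z$ by the feasible point $\hat x$. Since $f$ has a point of continuity,
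\eqref{dom} applies to $f$, and the last constraint of $(\cPr)$ gives
$z\in\wcl{\dom f}$. Consequently,
\begin{equation}\label{indom}
z\in\wcl{\dom f_t}\quad\text{for all }t\in T\cup\{\infty\}.
\end{equation}

Fix $\varepsilon>0$. By \eqref{level}, $z$ lies in the $w^{**}$-closure of each
of the convex sets
\[
A:=[f_0<\alpha],\qquad C_t:=[f_t<\varepsilon],\quad t\in T\cup\{\infty\}.
\]
Every $C_t$ contains $\hat x$. By \eqref{finf}, each point of $C_\infty$ lies in
all but finitely many $C_t$. So Lemma~\ref{avg} provides $x\in A$ and
$x_t\in C_t$ with $\|x-x_t\|<\varepsilon$ for all $t\in T$. For each $t\in T$,
the point $y:=(\delta x+\varepsilon\hat x)/(\delta+\varepsilon)$ can be written
as
\[
y=\frac{\delta}{\delta+\varepsilon}\,x_t
+\frac{\varepsilon}{\delta+\varepsilon}
\Bigl(\hat x+\frac{\delta}{\varepsilon}(x-x_t)\Bigr).
\]
The point in parentheses belongs to $\hat x+\delta B_X$, so \eqref{ball} gives
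$f_t(y)\le(\delta\varepsilon-\varepsilon\delta)/(\delta+\varepsilon)=0$. Thus
$y$ is feasible for $(\cP)$, and
\[
v(\cP)\le f_0(y)\le
\frac{\delta\alpha+\varepsilon f_0(\hat x)}{\delta+\varepsilon}.
\]
Letting $\varepsilon\downarrow0$, we get $v(\cP)\le\alpha$.
\end{proof}

The proof shows that the last two constraints of $(\cPr)$ are never needed
together.

\begin{cor}\label{one}
Let the hypotheses of Theorem~\ref{main} hold. If $f_\infty$ takes the value
$-\infty$, the constraint $f_\infty^{**}(z)\le0$ can be removed from $(\cPr)$
without changing the optimal value. Otherwise, the constraint
$z\in\wcl{\dom f^{**}}$ can be removed.
\end{cor}

\begin{proof}
In the first case $f_\infty^{**}\equiv-\infty$. In the second, every $f_t$,
$t\in T\cup\{\infty\}$, is proper, convex and bounded above near $\hat x$, so
$f_t^{**}\not\equiv-\infty$. By \eqref{dom}, the inequalities $f_t^{**}(z)\le0$
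then imply \eqref{indom}. The proof of Theorem~\ref{main} used the domain
constraint only to obtain \eqref{indom}.
\end{proof}

The epigraphical reformulation used for \cite[Theorem~9]{CHL} now gives the
formula of that theorem for any index set, without lower semicontinuity.

\begin{cor}\label{sup}
If $f$ is continuous at some point, then
\[
f^{**}=\max\Bigl\{\sup_{t\in T}f_t^{**},\,f_\infty^{**}\Bigr\}
+\mathrm{I}_{\wcl{\dom f}} .
\]
\end{cor}

\begin{proof}
Call the right-hand side $h$. Monotonicity of biconjugation and \eqref{dom} give
$h\le f^{**}$. Conversely, let $h(z)\le\beta\in\R$ and $x^*\in X^*$. In
$X\times\R$, minimize $r-\langle x^*,x\rangle$ subject to $f_t(x)-r\le0$,
$t\in T$. This problem has value $-f^*(x^*)$ and satisfies the hypotheses of
Theorem~\ref{main}. For $t\in T\cup\{\infty\}$, the biconjugate of
$(x,r)\mapsto f_t(x)-r$ is $(z,r)\mapsto f_t^{**}(z)-r$. The supremum of the
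constraint functions has domain $\dom f\times\R$. So $(z,\beta)$ is feasible for
the relaxation, and Theorem~\ref{main} yields
$-f^*(x^*)\le\beta-\langle z,x^*\rangle$. Since $x^*$ is arbitrary,
$f^{**}(z)\le\beta$.
\end{proof}

\section{The domain constraint cannot always be removed}\label{s4}

The first case of Corollary~\ref{one} does occur with infinitely many
constraints, and the domain constraint may then be essential. To see this, we
rescale the constraints of \cite[Example~2]{CHL}.

\begin{exam}
In $X=c_0\times\R$, with bidual $\ell_\infty\times\R$, let
\[
f_0(x,r):=r,\qquad f_k(x,r):=k\,(|x_k-1|-r),\quad k\ge1 .
\]
\begin{itemize}
\item \emph{The hypotheses of Theorem~\ref{main} hold.} We have
$f(x,r)\le-1/2$ whenever $\|x\|\le1/4$ and $r\ge7/4$. So $f$ is negative and
continuous at $(0,2)$.

\item \emph{The value of $(\cP)$ is $1$.} Since $x_k\to0$, we have
$f(x,r)=+\infty$ for $r<1$. The point $(0,1)$ is feasible.

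\item \emph{There is a gap without the domain constraint.} Since
$f_\infty(0,2)=-\infty$, we have $f_\infty^{**}\equiv-\infty$. Also
$f_0^{**}(z,r)=r$ and $f_k^{**}(z,r)=k(|z_k-1|-r)$. Hence $z=(1,1,\dots)$, $r=0$
satisfies all the inequality constraints of $(\cPr)$, with objective value $0$.
\end{itemize}
\end{exam}

\section{Conclusions}\label{s5}

\begin{enumerate}
\item The equality $v(\cPr)=v(\cP)$ of \cite{CHL} follows from the theorems of
Mazur, Goldstine and Fenchel--Moreau by one averaging argument. Lagrangian
duality and the biconjugate rules for sums, maxima and series are not needed.

\item The argument uses neither the completeness of $X$ nor the countability of
$T$. In particular, uncountable systems require no separability assumption. The
degenerate cases in which $f_\infty$ takes the value $-\infty$, or
$f_0^{**}\equiv-\infty$, are included.

\item For each problem satisfying the hypotheses, one of the two reinforcing
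constraints is enough. It is the constraint on $f_\infty^{**}$ when $f_\infty$
is proper, and the domain constraint otherwise.
\end{enumerate}

\end{document}
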